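# Overfitting in Robust Multiclass Classification Can Be Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an algorithm wait for the answers to its accuracy queries in order to overfit a test set? For standard accuracy, one batch of queries is optimal up to logarithmic factors. We show that this fails for robust accuracy, in the model with visible features, uniformly random labels and a fixed number $m\ge3$ of classes. For test sets of size $n$ at least a large power of $k$, we construct a feature distribution in dimension $\mathrm{poly}(k)$ on which $k$ adaptive queries achieve bias $\tilde\Omega(\sqrt{k/n})$. On the same distribution, $k$ queries asked in $o(k/\log k)$ rounds achieve only $O(1/\sqrt n)$, the order of a single query. On a variant, such algorithms need $\tilde\Omega(k^2)$ queries to match $k$ adaptive ones. Conversely, on every distribution, $\tilde O(k^3)$ non-adaptive queries recover a $1-o(1)$ fraction of the adaptive bias.

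## 1 Introduction

A test set that is consulted repeatedly leaks its labels [2, 3]. Xu and Liu [1] asked how large the resulting bias can be when models are scored by adversarially robust accuracy. For a fixed number of classes, their upper bound after $k$ queries on $n$ examples is $\tilde O(\sqrt{k/n})$. Their lower bound on the attainable accuracy loses a factor $\Phi_{\mathcal D_{\mathcal X}}(n)$ that depends on the feature distribution. Both of their attacks choose all queries before seeing any answer, which costs at most logarithmic factors for standard accuracy. Can a better attack of this kind be near-optimal on every feature distribution? If not, how much adaptivity is needed?

We prove that no such attack exists once there are three classes and the test set is large enough. On our distributions the upper bound of [1] is nearly attained, but any algorithm with $o(k/\log k)$ rounds falls short by a factor $\tilde\Omega(\sqrt k)$. Both this factor and this number of rounds are the largest possible, up to logarithms. We also show that the worst-case number of queries needed to replace adaptivity is between $\tilde\Omega(k^2)$ and $\tilde O(k^3)$.

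### 1.1 Related works

**Test set reuse.** Feldman, Frostig and Hardt [4] bound the multiclass bias by a description length argument. Acharya and Suresh [5] match that bound, up to logarithms, with non-adaptive queries. The closest work to ours is [1], which carries both arguments over to robust accuracy. We know of no earlier polynomial separation between adaptive and non-adaptive queries in these models.

**Adversarial robustness.** Overlaps between perturbation sets constrain the optimal robust loss, as formalized by conflict graphs in [6, 7]. We use these overlaps to impose a cut objective. That cuts with three terminals can encode Boolean constraints is an idea of Dahlhaus et al. [8].

**Rounds of adaptivity.** Round hierarchies are known in property testing [9]. Our use of depth-robust graphs [10, 12] to prevent parallelism follows the proofs of sequential work of Mahmoody, Moran and Vadhan [11]. Our passage from integer counts to Gaussian measurements uses an idea of Gribelyuk et al. [13], namely enlarging a sketch until its kernel is spanned by short vectors.

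## 2 Summary of our results

The number of classes $m$ is fixed, and all implied constants may depend on it. Tildes hide powers of $\log k$ and $\log n$. We write $[n]=\{1,\dots,n\}$ and $t^+=\max(t,0)$. The Euclidean norm is $\|\cdot\|$, and $\mathrm{dist}$ is Hamming distance.

### 2.1 Problem formulation

We use the model of [1]. The test set $S$ has features $x_1,\dots,x_n$ drawn independently from $\mathcal D_{\mathcal X}$ on $\mathbb R^d$, and independent uniform labels $\bar c\in[m]^n$. The perturbation set $\mathcal U(x)$ is the closed $\ell_p$ ball of radius $r$ around $x$. Any $1\le p\le\infty$ and $r>0$ are allowed. A query is a classifier $f:\mathbb R^d\to[m]$, and its answer is
$$\mathrm{Acc}_{\mathcal U}(f;S)=\frac1n\sum_{i=1}^n\mathbb 1\{f\equiv c_i\text{ on }\mathcal U(x_i)\}.$$

An algorithm sees the features, makes queries and outputs a classifier. It has $R$ *rounds* if it submits its queries in $R$ batches, each chosen using only the answers to earlier batches. Let $h^R_{\mathcal U}(k,n,m)$ be the best expected robust accuracy of the output with $k$ queries in total and $R$ rounds. Thus $R=1$ is the non-adaptive case, and $R=k$ gives the quantity $h_{\mathcal U}(k,n,m)$ of [1]. The *bias* is the accuracy minus $1/m$.

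### 2.2 Our main results

**Theorem 1** (Informal). *Let $m\ge3$, let $k\le K\le k^2$, and let $n$ be at least a large power of $k$. For some feature distribution,*
$$h_{\mathcal U}(k,n,m)\ge\frac1m+\tilde\Omega\Big(\frac{k}{\sqrt{Kn}}\Big),\qquad h^R_{\mathcal U}(K,n,m)\le\frac1m+O\Big(\frac1{\sqrt n}\Big)\quad\text{if }R=o\Big(\frac k{\log k}\Big).$$
*For $m\ge2$ and every feature distribution,*
$$h^1_{\mathcal U}(\tilde O(K),n,m)\ge h_{\mathcal U}(k,n,m)-\tilde O\Big(\frac{(k^3/K)^{1/4}}{\sqrt n}\Big).$$

On every distribution, one query to a constant classifier gives bias $\Omega(1/\sqrt n)$, and $k$ queries give at most $O(\sqrt{k\log n/n})$ [1, 4, 5]. Three consequences follow.

- For $K=k$ and polynomial $n$, the ratio between adaptive and few-round bias is $\tilde\Theta(\sqrt k)$, which is extremal.
- For $K\approx k^2/\log^{14}k$, the bias of $k$ adaptive queries still exceeds that of $K$ few-round queries by a factor $\Omega(\log k)$.
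- On every distribution, $\tilde O(k^3)$ non-adaptive queries achieve a $1-o(1)$ fraction of the adaptive bias as $n\to\infty$. To see this, take $K\approx k^3\log^{12}n$ in Theorem 2.

### 2.3 Overview of our techniques

- To remove adaptivity, we run the adaptive algorithm on invented labels and intersect the decision regions of its outputs. If many examples fall in small cells, these cells support a better attack. Otherwise the label counts in the large cells suffice to imitate the algorithm. This is Theorem 2.
- To force adaptivity, we make the useful queries at each node of a directed graph depend on the decisions at its parents. Overlapping balls enforce this dependence, provided that three reference points get distinct predictions. Robustness by itself favors equal predictions, so we design a gadget whose *random* labels favor distinct ones on average. Finally, one more ball charges every non-constant prediction a fixed cost that only a sequential algorithm can recover. This is Theorem 3.

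### 2.4 Discussion

Our distributions are worst-case examples. They depend on $k,K,n$ and have dimension polynomial in $k$. We do not determine the exact exponent, between $2$ and $3$, of the cost of removing adaptivity. The construction also needs three labels, and we leave the binary case open.

## 3 Proofs of main results

As in [1], the *corrupted hypothesis* $\tilde f$ takes the value $c$ at $x$ if $f\equiv c$ on $\mathcal U(x)$, and the value $\perp$ if $f$ is not constant there. The *excess* of $f$ is
$$\mathrm{Ex}(f)=n\,\mathrm{Acc}_{\mathcal U}(f;S)-\frac nm=\sum_{i:\tilde f(x_i)\ne\perp}\Big(\mathbb 1\{\tilde f(x_i)=c_i\}-\frac1m\Big)-\frac{\#\{i:\tilde f(x_i)=\perp\}}m.\tag{1}$$

### 3.1 Upper bounds

**Theorem 2.** *For $m\ge2$ there is $C=C(m)$ such that, for every feature distribution, $n\ge2$ and $k,K\ge1$,*
$$h^1_{\mathcal U}(\lceil CK\log n\rceil,n,m)\ge h_{\mathcal U}(k,n,m)-C\,\frac{(k^3/K)^{1/4}\log^2n}{\sqrt n}.$$

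*Proof.* Fix the features and an optimal deterministic $k$-query algorithm $\mathcal A$.

For a closed set $U$ and a label $c$, one query counts the examples with label $c$ whose balls lie in $U$. Indeed, every other ball has infinitely many points outside $U$. We can therefore label $U$ with $c$ and give different labels to two unused points of each other ball.

If $K\ge n$, take $U$ to be each ball in turn. This reveals all label counts at every feature, so $\mathcal A$ can be simulated exactly. Assume from now on that $K<n$, and put $\theta=\sqrt{n/K}$ and $b=k\ln(n+1)$.

Let $y\in([m]\cup\{\perp\})^n$ list the values of the corrupted output of $\mathcal A$. It has at most $e^b$ possible values. Write $\mathrm{Cor}(y,\bar c)$ for the sum in (1). If $y'$ is a fixed function of $y$, then under any joint law of such a $y$ and a uniform $\bar c$,
$$\mathbb E\,|\mathrm{Cor}(y,\bar c)-\mathrm{Cor}(y',\bar c)|=O\big(\sqrt{b\,\mathbb E\,\mathrm{dist}(y,y')}\big).\tag{2}$$
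To see this, note that for a fixed $y$ the difference is a sum of $\mathrm{dist}(y,y')$ bounded, centered, independent terms. Hoeffding's inequality and a union bound give $\mathbb E\max_y(\text{difference}^2/\mathrm{dist})=O(b)$. Then (2) follows by Cauchy–Schwarz.

Taking $y'\equiv\perp$ gives $\mathbb E\,\mathrm{Cor}(y,\bar c)\le\Lambda:=C_0\sqrt{bn}$ for a constant $C_0\ge1$. The expected excess of $\mathcal A$ thus lies in $[0,\Lambda]$. By (1), the expected number of $\perp$ entries in $y$ is at most $m\Lambda$.

We now build a random hierarchical partition, in the spirit of [14]. Run $\mathcal A$ offline on $n$ independent uniform labelings, obtaining $y^1,\dots,y^n$. The *levels* are $M=0$ and the powers of two $M\le n$. At level $M$, discard each index at which one of $y^1,\dots,y^M$ equals $\perp$, and group the others into *cells* by the value of $(y^1_i,\dots,y^M_i)$. At most $Mm\Lambda$ indices are discarded in expectation.

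Balls from different cells of one level are disjoint, so these cells can be robustly labeled in any way. Moreover, one query counts any given label in any union of these cells. For this, let $U$ be the union of their balls. A ball inside $U$ is connected, so it is covered by the balls of one cell, and then its index belongs to that cell.

Call a cell *large* if it has at least $\theta^2$ indices. Let $t_M$ be the number of indices in the other cells of level $M$, and let $C_1$ be a large constant.

*Case 1: $\mathbb E\,t_M>C_1M\Lambda\theta$ for some $M\ge1$.* Merge the small cells of level $M$ into groups with sizes in $[\theta^2,2\theta^2)$, leaving fewer than $\theta^2$ indices over. There are between $t_M/(2\theta^2)-1$ and $K$ groups. Count labels $1$ and $2$ in each group and predict the more frequent one. Predict $1$ on all remaining cells.

Comparing second and fourth moments shows that the two counts differ by $\Omega(\theta)$ in expectation. The expected excess is therefore at least $\Omega(\mathbb E\,t_M/\theta)-O(\theta)-M\Lambda\ge\Lambda$, which is as good as $\mathcal A$.

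*Case 2: otherwise.* For each $M\ge1$, the expected number of indices outside the large cells of level $M$ is $O(M\Lambda\theta)$. We use the following algorithm.

---
**Algorithm 1** $\mathcal A^{batch}$

1. Query all label counts in all large cells of all levels.
2. Assign each index $i$ to the large cell of highest level $M(i)$ that contains it. The indices assigned to one cell form a *part*. Compute the label counts of the parts by subtraction.
3. Draw $\bar c'$ uniformly among the labelings with these counts. Run $\mathcal A$ offline on $\bar c'$ and return its output.
---

This takes $O(K\log n)$ queries in one round. Given the parts, $\bar c'$ is uniform on $[m]^n$. Choose a representative in each part, and let $i^*$ be the representative for $i$. Let $y$ be the result of Step 3, and put $y'_i=y_{i^*}$.

Let $\pi_{ij}$ be the probability that $y_i\ne y_j$ under uniform labels. If $\pi_{ij}>5\ln n/M$, then $i$ and $j$ share a cell of level $M$ with probability at most $n^{-5}$. Hence, except with probability $n^{-2}$,
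$$\pi_{ii^*}\le\frac{5\ln n}{\max(M(i),1)}\qquad\text{for all }i.$$
Below the top level, an index with $M(i)=M$ lies outside the large cells of the next level. The expected number of such indices is $O(\max(M,1)\Lambda\theta)$. The top level exceeds $n/2$, so it contributes $O(\log n)$ to $\sum_i\pi_{ii^*}$. Summing over levels gives $\mathbb E\,\mathrm{dist}(y,y')=O(\Lambda\theta\log^2n)$.

Since $y'$ is constant on parts, $\mathrm{Cor}(y',\bar c)=\mathrm{Cor}(y',\bar c')$. Apply (2) to both $\bar c$ and $\bar c'$, conditionally on the parts. The loss in expected excess relative to $\mathcal A$ is
$$\mathbb E[\mathrm{Cor}(y,\bar c')-\mathrm{Cor}(y,\bar c)]=O\big(\sqrt{b\Lambda\theta}\,\log n\big)=O\big(b^{3/4}K^{-1/4}\sqrt n\log n\big).$$
Divide by $n$ and average over the features. $\square$

### 3.2 Lower bounds

**Theorem 3.** *For $m\ge3$ there is $C=C(m)$ with the following property. Let $k\ge C$, $k\le K\le k^2$ and $n\ge k^C$. For any $p$ and $r$, there is a finitely supported feature distribution on some $\mathbb R^d$, $d\le k^C$, such that*
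$$h_{\mathcal U}(k,n,m)\ge\frac1m+\frac{k}{C\sqrt{Kn}\,\log^6k},\qquad h^R_{\mathcal U}(K,n,m)\le\frac1m+\frac C{\sqrt n}\quad\text{for all }R\le\frac k{C\log k}.$$

The proof rests on five lemmas. Throughout, $k$ is large and $n$ is at least a sufficiently large power of $k$.

#### From coloring games to test sets

A *coloring game* has a finite set $V$ of *sites* with scales $s_v>0$, and a family $\mathcal E$ of subsets of $V$, called *edges*, with weights $W_e>0$. Let $g_v$ be independent standard Gaussians on $\mathbb R^m_0=\{t\in\mathbb R^m:\sum_ct_c=0\}$. The payoff of a coloring $y\in[m]^V$ is
$$H(y)=\sum_vs_vg_{v,y_v}-\sum_eW_e\,\mathbb 1\{y\text{ is not constant on }e\}.$$
Let $A\ge2$ bound $|V|+|\mathcal E|$ and all of $s_v$, $1/s_v$ and $W_e$. Put $\sigma^2=\sum_vs_v^2$, and define $u>0$ by $mu^2\sigma^2+mu\sum_eW_e=n$. If $n$ is at least a large power of $A$, then
$$\tfrac12\sqrt{n/m}\le u\sigma\le\sqrt{n/m}.\tag{3}$$

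We place a point $x_a$ for each vertex $a\in V\cup\mathcal E$ of the site–edge incidence graph. Write $\nu=|V|+|\mathcal E|$.

- For $p<\infty$, use one coordinate for each vertex and one for each adjacent pair. Give $x_a$ the entry $1$ at pairs containing $a$, the entry $(\nu-\deg a)^{1/p}$ at $a$, and $0$ elsewhere. The $p$th power of the distance is $2\nu-2$ for adjacent vertices and $2\nu$ otherwise. Take $(2r_0)^p=2\nu-1$.
- For $p=\infty$, give $x_a$ the entry $2$ at $a$, the entry $1$ at its neighbors, and $0$ elsewhere. Take $2r_0=3/2$.

Two balls of radius $r_0$ meet exactly when their vertices are adjacent. Also, adding $r_0$ to coordinate $a$ of $x_a$ gives a point outside all other balls. So each ball has infinitely many *private* points, which lie in no other ball. Rescale $r_0$ to $r$. The feature distribution gives mass $mu^2s_v^2/n$ to $x_v$ and mass $muW_e/n$ to $x_e$.

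Let $n_a$ be the number of examples at $x_a$, and $X_{a,c}$ the number of these with label $c$. The *ideal experiment* keeps the features and the counts $X_{e,c}$, draws $g$ independently, and answers queries using
$$X_{v,c}=\big\lfloor n_v/m+us_vg_{v,c}+\tfrac12\big\rfloor\quad(c<m),\qquad X_{v,m}=n_v-\sum_{c<m}X_{v,c}.\tag{4}$$
A *player* is an algorithm in this experiment that outputs a coloring. Let $\mathrm{val}^R(K)$ be the best expected payoff with $K$ queries and $R$ rounds.

By using private points to make all other balls $\perp$, a player can query $\sum_{v\in V'}X_{v,y_v}$ for any $V'\subseteq V$ and any $y$. This reveals $\sum_{v\in V'}s_vg_{v,y_v}$ to within $m|V'|/u$.

**Lemma 1.** *If $n$ is at least a sufficiently large power of $A$, then for all $K$ and $R$,*
$$\Big|h^R_{\mathcal U}(K,n,m)-\frac1m-\frac un\mathrm{val}^R(K)\Big|\le\frac un.$$

*Proof.* A uniform multinomial vector with $n_v$ trials is within total variation distance $O(n_v^{-1/2})$ of the Gaussian with the same mean and covariance, rounded as in (4) [15, Lemma 3.1]. That Gaussian is $n_v/m+\sqrt{n_v/m}\,g_v$. Replacing the variance factor $n_v/m$ by its mean $u^2s_v^2$ costs a further $O(|n_v/\mathbb En_v-1|)$. So the real and ideal counts can be coupled to agree except with probability $A^{O(1)}n^{-1/2}$.

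Using the real counts, define
$$Z=\sum_a\max_c\Big|X_{a,c}-\frac{n_a}m\Big|+\sum_e\frac{n_e}m+u\max_y|H(y)|,$$
$$Z'=m|V|+\sum_e\Big(\Big|\frac{n_e}m-uW_e\Big|+\max_c\Big|X_{e,c}-\frac{n_e}m\Big|\Big).$$
Binomial variance bounds give $\mathbb EZ^2\le A^{O(1)}n$ and $\mathbb EZ'\le A^{O(1)}n^{1/4}$. Let $\mathcal G$ be the event that the counts agree and that $n_v/m>2Z$ for all sites $v$. Since $\mathbb En_v\ge n/A^{O(1)}$, Chebyshev's inequality gives $\Pr(\mathcal G^c)\le A^{O(1)}n^{-1/2}$.

We convert between algorithms and players by keeping the queries and changing the output. An algorithm that receives impossible answers simply stops with a constant output.

Given a classifier $f$, output $y_v=\tilde f(x_v)$ if no site is $\perp$. Then $\tilde f(x_e)=\perp$ on every non-constant edge, so (1) gives $\mathrm{Ex}(f)\le uH(y)+Z'$ on $\mathcal G$. If some site is $\perp$, output any $y$. In this case $\mathrm{Ex}(f)<-Z\le uH(y)$ on $\mathcal G$. Always $\mathrm{Ex}(f)\le Z$.

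Given a coloring $y$, let $f$ equal $y_v$ on the ball of each site $v$, and the common color on the ball of each constant edge. This is consistent. We have $\mathrm{Ex}(f)\ge uH(y)-Z'$ on $\mathcal G$, and always $\mathrm{Ex}(f)\ge-Z$.

Each conversion loses at most $\mathbb EZ'+2\sqrt{\mathbb EZ^2\Pr(\mathcal G^c)}\le A^{O(1)}n^{1/4}\le u$ in expectation. $\square$

#### What exact counts reveal

Let $T$ be a set of $L$ sites of scale $1$. From now on, $g$ without a subscript denotes $(g_v)_{v\in T}$, a standard Gaussian on $\mathbb H=(\mathbb R_0^m)^T$. Fix a player with $K$ queries and $R$ rounds, and condition on all randomness other than $g$.

**Lemma 2.** *There are a filtration $(\mathcal F_t)_{t=0}^R$ and orthogonal projections $0=P_0\preceq\dots\preceq P_R$ of $\mathbb H$, of rank at most $K'=O(K\log K)$, such that:*

1. *$P_t$ is $\mathcal F_{t-1}$-measurable, while $P_tg$ and the answers of the first $t$ rounds are $\mathcal F_t$-measurable;*
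2. *for every $\mathcal F_t$-measurable $\lambda\in\ker P_t$, we have $\mathbb E[e^{\langle\lambda,g\rangle}\mid\mathcal F_t]\le e^{\|\lambda\|^2/2+\delta}$, where $\delta=m^3L^2/u^2$.*

*Proof.* Up to known terms and scaling, a query returns $\langle q,X\rangle$ for some $q\in\{0,1\}^{T\times[m]}$. The differences of coordinate vectors $\mathbf e_{v,c}-\mathbf e_{v,m}$, for $c<m$, form a basis of $\mathbb H$. Call a vector *short* if its coefficients in this basis lie in $\{0,\pm1\}$.

Let $\mathbb V_t$ be the span of the short vectors orthogonal to all queries of the first $t$ rounds. Let $P_t$ be the projection with kernel $\mathbb V_t$. Let $\mathcal F_t$ be generated by $P_tg$ and the answers of those rounds. Part 1 is immediate.

If $P_R$ has rank $\ell$, choose $\ell$ basis vectors that are independent modulo $\mathbb V_R$. Their $2^\ell$ subset sums have distinct lists of inner products with the queries, since otherwise a difference of two of them would be a short vector in $\mathbb V_R$. Hence $2^\ell\le(2\ell+1)^K$, and $\ell=O(K\log K)$.

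Fix the answers of the first $t$ rounds, and let $\eta\in\mathbb V_t$ be an integer vector. By (4), adding $\eta/u$ to $g$ adds $\eta$ to $X$. This preserves those answers and $P_tg$. So any $\mathcal F_t$-event $B$ on which these answers occur is invariant under the shift, and
$$\mathbb E\big[\mathbb 1_Be^{\langle\eta,g\rangle/u}\big]=e^{\|\eta\|^2/(2u^2)}\Pr(g+\eta/u\in B)=e^{\|\eta\|^2/(2u^2)}\Pr(B).$$
Thus, almost surely, the conditional log moment generating function equals $\|\lambda\|^2/2$ at all these points $\lambda=\eta/u$.

For general $\lambda\in\mathbb V_t$, expand $u\lambda$ in a basis of $\mathbb V_t$ made of short vectors. Round the coefficients to neighboring integers, independently and without bias. This gives an integer vector $\eta\in\mathbb V_t$ with $\mathbb E\eta=u\lambda$. There are at most $mL$ basis vectors, each of squared norm at most $m^2L$, so $\mathbb E\|\eta\|^2\le u^2\|\lambda\|^2+m^3L^2$. Part 2 follows because the log moment generating function is convex. $\square$

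We will have $R\delta\le\ln2$. Let $\psi$ be $\mathcal F_{t_0}$-measurable, and let $t_1\ge t_0$ be a random round with $\{t_1\ge t\}\in\mathcal F_{t-1}$ for all $t$. If always $\|(P_{t_1}-P_{t_0})\psi\|^2\le\kappa$, then for $x>0$,
$$\Pr\big(\langle\psi,(P_{t_1}-P_{t_0})g\rangle>x\mid\mathcal F_{t_0}\big)\le2e^{-x^2/(2\kappa)}.\tag{5}$$
Indeed, put $\lambda_t=(x/\kappa)\mathbb 1\{t_1\ge t\}(P_t-P_{t-1})\psi$ for $t>t_0$. By Lemma 2, the partial products of $\exp(\langle\lambda_t,g\rangle-\|\lambda_t\|^2/2-\delta)$ form a supermartingale, and Markov's inequality gives (5).

Applying Jensen's inequality and Part 2 to multiples of $\lambda$ also gives
$$\mathbb E[\langle\lambda,g\rangle\mid\mathcal F_R]\le\sqrt{2\delta}\,\|\lambda\|\qquad\text{for }\mathcal F_R\text{-measurable }\lambda\in\ker P_R.\tag{6}$$

#### A sequential task

Put $\alpha=1/1200$, $w=\lceil2400\ln k\rceil$ and $N=\lfloor k/(4w)\rfloor$. We use two known results.

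**Depth-robust graphs** [12, Theorem 4.1]. For fixed $a,b>0$ with $a+b<1$, there are directed acyclic graphs on $N$ nodes, of in-degree $O(\log N)$, that retain a path of at least $bN$ nodes after any set of at most $aN$ nodes is deleted.

Take $a=1-2\alpha$ and $b=\alpha$. We obtain a graph on $[N]$, in topological order and with in-degree at most $\Delta=\Theta(\log k)$. Every set of at least $2\alpha N$ of its nodes contains a path of at least $\alpha N$ nodes.

**Restricted isometry** [16, Theorem 1.1]. A $\pm1$ Hadamard matrix of order $2^\ell$ has a multiset of $D=O(M\ell\log^2M)$ rows with the following property. After restriction to these rows and scaling by $D^{-1/2}$, any $M$ columns have a Gram matrix of norm at most $2$.

Put $\epsilon=1/(400\Delta)$, $M=\lceil2K'/(\alpha N\epsilon)\rceil$ and $\ell=\Delta w$. We obtain parity functions $\chi_1,\dots,\chi_D$ on $\{\pm1\}^{\Delta w}$ such that any $M$ of the vectors $D^{-1/2}(\chi_j(\pi))_{j\le D}$ have a Gram matrix of norm at most $2$. Here
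$$M=O\big((K/k)\log^3k\big),\qquad D=O\big((K/k)\log^7k\big).\tag{7}$$

The *data sites* are $T=[N]\times[w]\times[D]$, each of scale $1$, so $L=NwD$. An assignment $z$ gives each node $i$ a word $z_i\in\{\pm1\}^w$. The *pointer* $\pi_i(z)\in\{\pm1\}^{\Delta w}$ is the concatenation of the words of the parents of $i$, padded with ones.

For an ordered pair $\rho=(a,b)$ of distinct colors, the *legal coloring* $Y^{\rho,z}$ gives site $(i,l,j)$ the color $a$ if $z_{i,l}\chi_j(\pi_i(z))=1$, and the color $b$ otherwise. Define the unit vectors
$$\phi_{i,\pi,l}=\frac1{\sqrt{2D}}\sum_j\chi_j(\pi)\big(\mathbf e_{(i,l,j),a}-\mathbf e_{(i,l,j),b}\big),\qquad\psi_{i,\pi,\zeta}=\frac1{\sqrt w}\sum_l\zeta_l\phi_{i,\pi,l},$$
where $\zeta\in\{\pm1\}^w$. Write $\psi_i(z)=\psi_{i,\pi_i(z),z_i}$ and $\Psi^{\rho,z}=\sqrt{Dw/2}\sum_i\psi_i(z)$. Then $\|\Psi^{\rho,z}\|^2=L/2$, and the payoff on the data sites is
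$$\sum_{v\in T}g_{v,Y_v^{\rho,z}}=\bar g_\rho+\langle\Psi^{\rho,z},g\rangle,\qquad\bar g_\rho=\tfrac12\sum_{v\in T}(g_{v,a}+g_{v,b}).\tag{8}$$

Put $G=Nw\sqrt{D/2}$. We will see that a player who visits the nodes in order gains about $\sqrt{2/\pi}\,G$. Few rounds yield much less.

**Lemma 3.** *If $R<\alpha N$, then $\mathbb E\big(\max_{\rho,z}\langle\Psi^{\rho,z},P_Rg\rangle-0.3G\big)^+\le1$.*

*Proof.* Fix $\rho$. Call $(i,\pi)$ *exposed* at round $t$ if $\sum_l\|P_t\phi_{i,\pi,l}\|^2>\epsilon$. This property is $\mathcal F_{t-1}$-measurable and persists in later rounds. If it fails, then $\|P_t\psi_{i,\pi,\zeta}\|^2\le\epsilon$ for all $\zeta$, by Cauchy–Schwarz.

Call a node *crowded* at round $t$ if at least $M$ of its pointers are exposed. Choose $M$ exposed pointers for each node crowded at round $R$. Vectors $\phi_{i,\pi,l}$ with different $(i,l)$ are orthogonal, so the Gram matrix of all the chosen vectors has norm at most $2$. Hence $\sum\|P_R\phi\|^2\le2K'$ over these vectors, and at most $2K'/(M\epsilon)\le\alpha N$ nodes are ever crowded.

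Consider the following three events. Their failure probabilities are bounded by (5) and a union bound.

**(E1)** For all $i,\pi,\zeta$, we have $\langle\psi_{i,\pi,\zeta},P_tg\rangle\le\sqrt w/10$ at the last $t\in\{0,\dots,R\}$ at which $(i,\pi)$ is not exposed. Here $\kappa=\epsilon$, and the failure probability is at most $2N2^{(\Delta+1)w}e^{-2\Delta w}$.

**(E2)** Let $t\ge1$, and let $i'\to i$ be any arc with neither end crowded at round $t$. Let $(i',\pi')$ and $(i,\pi)$ be exposed at round $t$, and let $\zeta$ be the word in $\pi$ that corresponds to $i'$. Then
$$\langle\psi_{i',\pi',\zeta},(P_R-P_{t-1})g\rangle\le\sqrt w/10.$$
For each $t$, this concerns an $\mathcal F_{t-1}$-measurable list of at most $N\Delta M^2$ unit vectors. The failure probability is at most $2RN\Delta M^2e^{-w/200}\le k^{-7}$.

**(E3)** For all $z$ and all $I\subseteq[N]$ with $|I|\le3\alpha N$, we have $\sum_{i\in I}\langle\psi_i(z),P_Rg\rangle\le N\sqrt w/10$. Here $\kappa=3\alpha N$, and the failure probability is at most $2\cdot2^{Nw+N}e^{-2Nw}$.

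All three events hold for every $\rho$ except with probability $k^{-6}$. Assume that they do, and fix any $z$. Call $i$ *profitable* if $\langle\psi_i(z),P_Rg\rangle>\sqrt w/5$. By (E1), for a profitable node the pair $(i,\pi_i(z))$ becomes exposed at some first round $t_i\in[R]$.

Let $i'\to i$ join two profitable nodes that are never crowded, and suppose that $t_i\le t_{i'}$. The word of $\pi_i(z)$ corresponding to $i'$ is $z_{i'}$. Adding (E1) at round $t_{i'}-1$ to (E2) at round $t_{i'}$ shows that $i'$ is not profitable, a contradiction.

So $t_i$ strictly increases along any path of such nodes, and the path has at most $R<\alpha N$ nodes. By depth-robustness there are fewer than $2\alpha N$ such nodes. Hence at most $3\alpha N$ nodes are profitable. Applying (E3) to them gives
$$\langle\Psi^{\rho,z},P_Rg\rangle\le\sqrt{Dw/2}\,\Big(\frac{N\sqrt w}{10}+\frac{N\sqrt w}5\Big)=0.3G.$$

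The maximum in the lemma never exceeds $\sqrt L\|g\|$. By Cauchy–Schwarz and (7), the exceptional event contributes at most $\sqrt m\,Lk^{-3}\le1$. $\square$

#### Enforcing legal colorings

For each data site, compute $z_{i,l}\chi_j(\pi_i(z))$ one factor at a time, starting from a copy of $z_{i,l}$. This uses at most $\Delta w+1$ new $\pm1$ variables and as many constraints, each of the form $\xi=\xi'$ or $\xi=\xi'\xi''$. Different data sites share only the bits of $z$. Let $F\le L(\Delta w+1)$ be the total number of constraints, and let $\deg\xi$ be the number that contain $\xi$.

Put $\beta=4\sqrt{\ln k}$. Introduce three *terminal* sites $\mathsf A,\mathsf B,\mathsf C$, together with the following sites and edges.

- Each variable $\xi$, including each bit of $z$, has three sites $\xi^0,\xi^+,\xi^-$. It has two edges, $\{\mathsf A,\xi^0,\xi^-\}$ and $\{\mathsf B,\xi^0,\xi^+\}$, each of weight $5\beta\deg\xi$. If $\xi$ is the last variable computed for a data site, then $\xi^0$ is that data site.
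- Each constraint has one edge of weight $\beta$ for each of its at most four satisfying assignments. This edge contains $\mathsf C$ and, for each variable $\xi$ of the constraint, the site $\xi^+$ or $\xi^-$ given by its assigned sign.

These edges have total weight $W\le34\beta F$. Let $\mathrm{cut}(y)$ be the weight of those on which $y$ is not constant. Put $W_0=W-\beta F-\sum_\xi5\beta\deg\xi$.

**Lemma 4.** *Fix distinct colors $a,b,c$ on $\mathsf A,\mathsf B,\mathsf C$, and let $\rho=(a,b)$. Every $Y^{\rho,z}$ extends to a coloring with $\mathrm{cut}=W_0$. For every coloring $y$ with these terminal colors, there is a $z$ such that*
$$\mathrm{cut}(y)\ge W_0+\beta\,\mathrm{dist}(y|_T,Y^{\rho,z}).$$

*Proof.* For the first claim, evaluate all variables from $z$. Color $(\xi^0,\xi^+,\xi^-)$ with $(a,c,a)$ if $\xi=1$, and with $(b,b,c)$ if $\xi=-1$. Exactly one edge of each variable and one edge of each constraint is then constant.

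For the second claim, the two edges of a variable cannot both be constant, since $a\ne b$. Give the variable the value $1$ if the first is constant and $-1$ if the second is. Otherwise call it *undecided*. This defines $z$, with undecided bits set arbitrarily.

If $\xi=1$, then $\xi^-$ does not have color $c$, and symmetrically for $\xi=-1$. So a constraint whose variables are all decided has at most one constant edge, and none if it is violated. An undecided variable forfeits weight $5\beta\deg\xi$, while the constraints containing it have total weight at most $4\beta\deg\xi$.

It follows that $\mathrm{cut}(y)-W_0$ is at least $\beta$ times the number of constraints that are violated or contain an undecided variable. Each data site where $y$ differs from $Y^{\rho,z}$ has such a constraint of its own. $\square$

#### Keeping the terminals distinct

A *repeller* between two terminals, say $\mathsf A$ and $\mathsf B$, has three *heavy* sites $o_0,o_1,o_2$ of scale $C_2\omega$, and three further sites $\xi^0,\xi^+,\xi^-$. Its edges are
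$$\{o_1,\xi^0,\xi^-\},\ \{o_2,\xi^0,\xi^+\}\ \text{ of weight }2\omega,\qquad\{o_0,\mathsf A,\xi^-\},\ \{o_0,\mathsf B,\xi^+\}\ \text{ of weight }\omega.$$
Let $B(a,b)$ be the largest contribution of its heavy sites and edges to $H$ when the two terminals have colors $a,b$. Put $\vartheta=(m-1)(m-2)/m^3$, which is positive because $m\ge3$.

**Lemma 5.** *If $C_2=C_2(m)$ is large enough, then $\mathbb EB(a,b)\ge\mathbb EB(a,a)+\vartheta\omega/2$ for all $a\ne b$.*

*Proof.* Choose $C_2$ so that, with probability at least $1-\vartheta/4$, the best color at each heavy site beats all others by more than $6\omega$. This margin is the total edge weight. So on this event the heavy sites take their best colors $\gamma_0,\gamma_1,\gamma_2$, which by symmetry are conditionally independent and uniform.

Write $I_a=\mathbb 1\{a=\gamma_0\}$. It is optimal to keep as many edges of weight $2\omega$ constant as possible. The largest total weight of constant edges is therefore
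$$\begin{cases}4\omega+\omega\,\mathbb 1\{\gamma_0=\gamma_1\}(I_a+I_b),&\gamma_1=\gamma_2,\\ 2\omega+\omega(I_a+I_b),&\gamma_1\ne\gamma_2,\ \gamma_0\in\{\gamma_1,\gamma_2\},\\ 2\omega+\omega(I_a+I_b-I_aI_b),&\gamma_0,\gamma_1,\gamma_2\text{ distinct}.\end{cases}$$
Only the product term has a mean that depends on $a,b$. Its mean is $-\vartheta\omega$ if $a=b$, and $0$ otherwise.

Outside the event we use $|B(a,b)-B(a,a)|\le\omega$. The expected difference is thus at least $\vartheta\omega(1-\vartheta/4)-\vartheta\omega/4\ge\vartheta\omega/2$. $\square$

#### Proof of Theorem 3

*The game.* Take the sites and edges of Lemma 4. Add $J=\lfloor k/(18m)\rfloor$ repellers between each of the three pairs of terminals, with
$$\omega=\frac{4(W+\beta L)}{J\vartheta}=O(D\log^{5/2}k).$$
Every site that is neither a data site nor heavy gets scale $1/|V|$. These sites change $H$ by $O(1)$ in expectation, uniformly over colorings. We have $\sigma^2=O(kD^2\log^5k)$ and $G=\Theta(k\sqrt D)$, so (7) gives
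$$\frac G\sigma=\Omega\Big(\frac{k}{\sqrt K\log^6k}\Big).\tag{9}$$

Let $\mathcal B(a,b,c)$ be the sum of the $3J$ repeller values. Let $\mathcal B^*$ be its maximum over triples of distinct colors, and $\mathcal B'$ its maximum over all other triples. The function $\mathcal B^*$ is $\sigma$-Lipschitz in the Gaussians, so $\mathrm{Var}\,\mathcal B^*\le\sigma^2$ by the Gaussian Poincaré inequality.

By Lemma 5 and color symmetry, a distinct triple beats any non-distinct triple by at least $J\vartheta\omega/2=2(W+\beta L)$ in expectation. The difference is a sum of $3J$ independent terms in $[-2\omega,2\omega]$. By Hoeffding's inequality, the variable
$$Q=(\mathcal B'-\mathcal B^*+W+\beta L)^+$$
vanishes except with probability $e^{-\Omega(k)}$. It is always at most $k^{O(1)}$, so $\mathbb EQ\le1$.

Finally, add one edge containing *all* sites, of weight
$$\tau=\mathbb E\mathcal B^*-W_0+G/2.$$
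This weight is positive. Indeed, the constant coloring shows that $\mathbb E\mathcal B(1,1,1)\ge0$, and hence $\mathbb E\mathcal B^*\ge2W$. Lemma 1 applies to the resulting game with $A=k^{O(1)}$.

*The adaptive player.*

---
**Algorithm 2** $\mathcal A^{seq}$

1. Query every color at every heavy site. Using these estimates, choose the best distinct terminal colors $(a,b,c)$ and the best colors inside the repellers. Put $\rho=(a,b)$.
2. For $i=1,\dots,N$, compute $\pi_i(z)$ from the earlier words. For each $l$, query the two colorings of $\{(i,l,j):j\in[D]\}$ that correspond to $z_{i,l}=\pm1$. Keep the sign with the larger answer.
3. Extend $Y^{\rho,z}$ as in Lemma 4.
---

The player makes $9Jm+2Nw\le k$ queries. The rounding errors in (4) cost $O(m|V|/u)=O(1)$ in total.

The pair $\rho$ and the pointer $\pi_i(z)$ are independent of the Gaussians at node $i$. So each $\langle\phi_{i,\pi_i(z),l},g\rangle$ is standard normal, and $\mathbb E\bar g_\rho=0$. By (8), the data sites contribute at least $\sqrt{2/\pi}\,G-O(1)$. Therefore
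$$\mathrm{val}^k(k)\ge\mathbb E\mathcal B^*-W_0+\sqrt{2/\pi}\,G-\tau-O(1)\ge G/4.$$
Lemma 1, (3) and (9) give the first inequality of the theorem.

*Players with few rounds.* Let a player with $K$ queries and $R<\alpha N$ rounds output $y$. If $y$ is constant, then $H(y)\le\max_c|\sum_vs_vg_{v,c}|$. This case contributes $O(\sigma)$ to the expected payoff.

If $y$ is not constant, it pays $\tau$. Choose $(\rho,z)$ as a function of $y$, by Lemma 4 if the terminal colors are distinct and arbitrarily otherwise. In both cases the repellers and the edges of Lemma 4 together contribute at most
$$\mathcal B^*-W_0-\beta\,\mathrm{dist}(y|_T,Y^{\rho,z})+Q.$$
In the second case this follows from the definition of $Q$, since $W_0\le W$ and the distance is at most $L$.

On the data sites, the payoff of $y$ exceeds that of $Y^{\rho,z}$ by at most $\beta\,\mathrm{dist}(y|_T,Y^{\rho,z})+Q'$, where
$$Q'=\sum_{v\in T}\Big(\max_{c,c'}(g_{v,c}-g_{v,c'})-\beta\Big)^+,\qquad\mathbb EQ'\le Lm^2e^{-\beta^2/4}\le1.$$
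Combining these bounds with (8), we get
$$H(y)\le(\mathcal B^*-\mathbb E\mathcal B^*)+\bar g_\rho+\big(\langle\Psi^{\rho,z},P_Rg\rangle-G/2\big)+\langle(I-P_R)\Psi^{\rho,z},g\rangle+Q'',$$
where $Q''\ge0$ and $\mathbb EQ''=O(1)$.

Take expectations on the event that $y$ is not constant. Under the conditioning of Lemma 2, this event and $(\rho,z)$ are $\mathcal F_R$-measurable. The first four terms are bounded as follows.

- The first contributes at most $\sqrt{\mathrm{Var}\,\mathcal B^*}\le\sigma$.
- The second contributes at most $\mathbb E\max_\rho|\bar g_\rho|=O(\sqrt L)=O(\sigma)$.
- The third contributes at most $1$, by Lemma 3.
- The fourth contributes at most $\sqrt{\delta L}\le1$, by (6).

Hence $\mathrm{val}^R(K)=O(\sigma)$. Lemma 1 and (3) give bias $O(1/\sqrt n)$. Since $\alpha N=\Theta(k/\log k)$, the second inequality follows. $\square$

## 4 Conclusion

For a fixed number $m\ge3$ of classes and large test sets, overlapping perturbation sets can make overfitting an inherently sequential task. On our examples with $K=k$ and polynomial $n$, the upper bound of [1] can be improved by at most logarithmic factors. Yet no $k$-query attack with $o(k/\log k)$ rounds gains more than a constant factor over a single query. The worst-case cost of removing adaptivity lies between $\tilde\Omega(k^2)$ and $\tilde O(k^3)$ queries.
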